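\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\J}[1]{\R^{#1}_{\infty}}
\newcommand{\X}{\mathfrak X}
\newcommand{\U}{\mathcal U}
\newcommand{\E}{\mathcal E}
\newcommand{\M}{\mathcal M}
\newcommand{\I}{\mathcal I}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}

\title{A Criterion for Merging Finitely Many Meromorphic Flat Outputs into One Analytic Chart with Auxiliary Inputs, and Application to Global Motion Planning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A flat system usually needs several flat outputs to cover a given region. We determine when such an atlas can be replaced by one analytic chart, if uncoupled auxiliary inputs are added and kept near zero. Let the system be real analytic, and let $\U$ be an open set of its jets, defined by finitely many derivatives. Assume that $\U$ is covered by the regular loci of finitely many flat outputs that are meromorphic on $\U$. We prove that a single analytic flat output with a single-valued analytic inverse then exists over $\U$ if, and only if, the bundle of input directions is stably trivial over $\U$. This condition always holds for explicit systems $\dot x=f(x,u)$, $u\in\R^m$. It is necessary even for a smooth flat output of bounded order. Examples show that it can fail, and that meromorphy on $\U$ cannot be weakened to local analyticity. For the non holonomic car, we give in closed form a flat output with two auxiliary inputs that is regular wherever the vehicle is not at rest.
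\end{abstract}

\section{Introduction}

Flatness reduces motion planning to the choice of a curve in the space of a flat output \cite{FLMR95,FLMR99,Levine}. For a system
\begin{equation}\label{explicit}
\dot x=f(x,u),\qquad x\in X,\quad u\in\R^m,
\end{equation}
a flat output is, informally, an $m$-tuple $y$ of functions of $x,u,\dot u,\dots$ that satisfies no differential relation, and from which $x$ and $u$ are recovered by differentiation. In most examples the recovery breaks down somewhere.

Kaminski, L\'evine and Ollivier \cite{KLO18} therefore organize the flat outputs of a system into a \emph{Lie-B\"acklund atlas}. They call a singularity \emph{apparent} if it lies in some other chart, and \emph{intrinsic} otherwise. Their charts are meromorphic, and a route through apparent singularities is planned piece by piece, with a change of chart between pieces. Chang and Eun \cite{CE} control a quadcopter chartwise in a similar way. Which points lie in some chart is a local question, studied in \cite{LR,KLO18,KLO20}.

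We address the global question that remains: \emph{can all the apparent singularities be removed at the same time, by one analytic flat output?} Taken literally, the answer is negative already for $\dot\theta=u$ on the circle.\footnote{A real-valued flat output, restricted to the equilibria, would be a locally injective continuous map from the circle to the line.} We therefore allow auxiliary inputs $w\in\R^N$. They do not act on the plant, they are variables of the planner, and they only need to range over a neighborhood of the zero signal.

Our main result, Theorem~\ref{main}, concerns an analytic system and an open set $\U$ of jets, defined by finitely many derivatives and not necessarily relatively compact. Suppose that finitely many flat outputs, meromorphic on $\U$, cover $\U$ by their regular loci. Then the following are equivalent:
\begin{itemize}
\item the bundle of input directions is stably trivial over $\U$;
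\item with auxiliary inputs, some smooth flat output of bounded order is regular over all of $\U$;
\item with auxiliary inputs, some analytic flat output is regular over all of $\U$ and has a single-valued analytic inverse.
\end{itemize}
This is an Oka principle: for a meromorphic atlas, the only obstruction is topological. For \eqref{explicit} the bundle is trivial, so one analytic chart suffices. Meromorphy is essential. We exhibit an explicit analytic system that has analytic flat outputs near every point of a connected set $\U$, but none over $\U$, however many inputs are added.

Global flat outputs have previously been sought within special classes. Welde, Kvalheim and Kumar \cite{WKK} construct them for mechanical systems with symmetry, from suitable sections of a principal bundle, and observe that a nontrivial bundle prevents their outputs from being global. Here the flat outputs may involve derivatives of any finite order, and no symmetry is assumed. The necessity of our condition refines the invariance of the number of inputs \cite{FLMR99}, which is the rank of the bundle.

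Cut-off functions are not available in the analytic class. In addition, a small perturbation of a flat output is in general not a flat output, so that approximation alone is of no use. We instead approximate one chart modulo a high power of the denominator of another, and absorb the error exactly by new inputs. Several ingredients are adapted from other fields. The initial change of variables comes from Milnor's microbundles \cite{Milnor}. Corrections of the size of a power of a denominator come from Tougeron's implicit function theorem \cite{Tougeron}, and their composition from Gromov's sprays \cite{Gromov}. Patching along a divisor is the theme of \cite{BL}, and approximation modulo a denominator is used by Banecki \cite{Banecki} for retract rational varieties. These works do not deal with nonlinear differential operators, for which the inverse function theorem fails. No result from them is needed below.

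Section~\ref{theory} defines meromorphic atlases, identifies the obstruction (Proposition~\ref{necessary}), merges two charts (Proposition~\ref{merge}) and deduces Theorem~\ref{main}. Section~\ref{applications} treats the car and the two counterexamples. Section~\ref{conclusion} lists what is left open.

\section{Meromorphic Atlases, Input Bundle and Global Charts}\label{theory}

Let $X\subset\R^k$ be a real analytic submanifold of dimension $n$. A \emph{system} is an analytic submanifold $\E\subset TX$ of dimension $n+m$ such that $\E\to X$ is a submersion. Locally it is an implicit system $F(x,\dot x)=0$ as in \cite{KLO18}. Its \emph{input bundle} $V$ is the tangent bundle along the fibers of $\E\to X$, a rank $m$ subbundle of the pull-back of $TX$. System \eqref{explicit} takes this form, with $V$ trivial, after $u$ has been included in the state if necessary. A bundle is \emph{stably trivial} if its sum with some trivial bundle is trivial.

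We write $\J{k}$ for the space of infinite jets of curves in $\R^k$, $\tau$ for its Cartan field, and $\X_0\subset\J{k}$ for the jets of solutions. The system with $N$ auxiliary inputs is
\[
\X_N=\X_0\times\J{N},\qquad\text{with points } s=(x,w).
\]
All functions, open sets and differential operators have \emph{finite order}: each involves derivatives only up to an order that is the same throughout its domain. A \emph{morphism} is a map commuting with $\tau$. It is determined by its component of order zero, which we denote by the same letter. Invertible morphisms are Lie-B\"acklund isomorphisms.

Fix an open set $\U\subset\X_0$. For large $\rho$, the $\rho$-jets of its points form an analytic submanifold of a Euclidean space. We denote by $\pi$ the nearest point retraction onto it, which is analytic on a neighborhood, and we always take $\rho$ large enough for the functions at hand. Note that $\pi$ is not a morphism. Functions on $\X_N$ are extended to the ambient jet space by $f(\pi x,w)$.

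\subsection{Meromorphic Atlas}

A flat output $y$ is \emph{regular} on an open set if it is a local Lie-B\"acklund isomorphism onto an open set of free jets near every point, with local inverses of bounded order. Its linearization and that of its inverse are then matrix polynomials in $\tau$:
\[
\delta y=B\,\delta x,\qquad \delta x=A\,\delta y .
\]
A \emph{denominator} is an analytic function $g$ on $\U$ whose zero set is nowhere dense. We put $\U_g=\{g\neq0\}$.

\begin{definition}
A \emph{meromorphic chart} of $\U$ is a pair $(g,y)$, where $g$ is a denominator and $y$ is a regular analytic flat output on $\U_g$, such that $y$ and the coefficients of $A$ become analytic on $\U$ after multiplication by a power of $g$. A \emph{meromorphic atlas} is a finite family $(g_i,y_i)_{1\le i\le\nu}$ of such charts with $\U=\bigcup_i\U_{g_i}$.
\end{definition}

\begin{rem}
On a connected $\U$, any flat output with meromorphic components defines such a chart on its regular locus. Indeed, the coefficients of $A$ are meromorphic by Cramer's rule. The common denominators of $y$ and $A$ form a coherent sheaf of ideals, and one takes for $g$ a convergent weighted sum of squares of global generators \cite{Cartan}. The inverse of $y$ itself may be multivalued.
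\end{rem}

\begin{definition}
A \emph{global chart over $\U$} is a Lie-B\"acklund isomorphism from a neighborhood of $\U\times\{0\}$ in some $\X_N$ onto an open subset of $\J{m+N}$.
\end{definition}

\subsection{The Variational System and the Input Bundle}

Let $Q=TX^\perp\oplus TX/V$. We identify it with the orthogonal complement of $V$ in $\R^k$, so $Q$ is stably trivial if, and only if, $V$ is. The linearization of the system, called $P(F)$ in \cite{KLO18}, takes values in the normal bundle $TX/V$ of $\E$. Define $P:\R^k\to Q$ by sending $\xi$ to its normal component, together with $P(F)$ applied to its tangential component. The formal solutions of $P\xi=0$ are the \emph{variations}.

In suitable local coordinates $x=(x',x'')$, the system reads $\dot x''=f(x,\dot x')$. Then $\delta x''$, the jets of $\delta x'$ and the jets of $P\xi$ are linear coordinates on the jets of $\xi$. Hence an operator $T$ that kills all variations equals $RP$ for a unique operator $R$. The order of $R$ is at most that of $T$, and its coefficients are locally linear combinations, with analytic coefficients, of those of $T$.

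Apply this to $I-AB$ for a regular flat output. We obtain $R$ such that
\begin{equation}\label{split}
BA=I,\quad PA=0,\quad AB+RP=I,\quad PR=I,\quad BR=0 .
\end{equation}
The last two identities follow by multiplying the third on the left by $P$ and by $B$, and using uniqueness.

\begin{proposition}\label{necessary}
If some $\X_N$ has a smooth regular flat output on a neighborhood of $\U\times\{0\}$, then $V$ is stably trivial over $\U$.
\end{proposition}

\begin{proof}
Auxiliary inputs do not change $Q$. By \eqref{split} for $\X_N$, restricted to $\U\times\{0\}$, the operator $T=(B,P)$ from $\R^{k+N}$ to $Q'=\R^{m+N}\oplus Q$ has the inverse $S=(A,R)$. Let $\rho$ bound the orders of both.

For $a\in\U$, replace each function $f$ by the series $\sum_j\tau^jf(a)\,t^j/j!$. For $\lambda\in[0,1]$, replace $\tau$ by $\partial_t+\lambda/t$. This respects products of operators. Let $\Lambda=\R[[t]]^{k+N}$, and let $\Lambda'$ be the image, on power series, of the series of the orthogonal projector onto $Q'$. Then $\Lambda'/t\Lambda'=Q'_a$. We obtain mutually inverse maps $T_\lambda$ and $S_\lambda$ between $\Lambda[1/t]$ and $\Lambda'[1/t]$, each lowering the order in $t$ by at most $\rho$.

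For $j\ge\rho$, put $C_j(\lambda)=\Lambda'/T_\lambda(t^j\Lambda)$. The sequence of finite-dimensional spaces
\[
t^j\Lambda/t^{j+2\rho}\Lambda\xrightarrow{\,T_\lambda\,}\Lambda'/t^{j+\rho}\Lambda'\xrightarrow{\,S_\lambda\,}t^{-\rho}\Lambda/t^j\Lambda
\]
is exact in the middle and continuous in $(a,\lambda)$. The two ranks are lower semicontinuous and have constant sum, so they are locally constant. Thus $C_j$, which is isomorphic to the image of the second map, is a subbundle of a trivial bundle over $\U\times[0,1]$. In particular $C_\rho(0)\cong C_\rho(1)$.

Since $T_1=t^{-1}T_0\,t$, multiplication by $t$ identifies $C_\rho(1)$ with $t\Lambda'/T_0(t^{\rho+1}\Lambda)$. We therefore have exact sequences of bundles
\[
0\to C_\rho(1)\to C_{\rho+1}(0)\to Q'\to0,\qquad
0\to\R^{k+N}\to C_{\rho+1}(0)\to C_\rho(0)\to0 .
\]
Hence $C_\rho(0)\oplus Q'\cong C_\rho(0)\oplus\R^{k+N}$. Adding a complement of $C_\rho(0)$ shows that $Q'$, and so $V$, is stably trivial.
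\end{proof}

The next proposition is the linear part of the converse.

\begin{proposition}\label{frame}
Assume that $\U$ has a meromorphic atlas and that $Q\oplus\R^l$ is trivial over $\U$. For $N\ge k-m+l$, there are matrix operators $A_0$ and $B_0$ with analytic coefficients on $\U$ that are mutually inverse bijections between free jets with $m+N$ components and variations of $\X_N$. Here $A_0$ takes values in the variations.
\end{proposition}

\begin{proof}
For the $i$th chart, the operator $R_i$ of \eqref{split} has poles only along $g_i=0$. Put $\chi_i=g_i^{2M}/\sum_jg_j^{2M}$. For large $M$, the operator $R=\sum_iR_i\circ\chi_i$ is analytic on $\U$, and $PR=I$.

The bundle $Q$ is pulled back from a finite-dimensional truncation of $\U$, over which $\U$ has a continuous section. By Whitney's approximation theorem, the trivialization of $Q\oplus\R^l$ can thus be chosen analytic and of finite order. With $q=k-m+l$, it turns $P\oplus I$ into a $q\times(k+l)$ matrix operator $P'$ with an analytic right inverse $R'$. The kernel of $P'$ consists of the pairs $(\xi,0)$ with $\xi$ a variation of $\X_0$. For $N=q$, take
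\[
B_0(\xi,\omega)=(\xi,0)+R'\omega,\qquad
A_0\zeta=\bigl(\mathrm{pr}_{\R^k}(\zeta-R'P'\zeta),\,P'\zeta\bigr).
\]
For larger $N$, append identity blocks.
\end{proof}

\subsection{Moderate Functions}

The intermediate charts in our construction will not be meromorphic, since they involve the inverses of flat outputs. They will belong to a larger class, which we now describe.

The \emph{marked spaces} are the spaces $\X_N$ and $\J{p}$, $p\ge k$. Each contains $\U$, with the remaining coordinates set to zero. A map between marked spaces is \emph{marked} if it restricts to the identity on the part of $\U$ where it is defined.

\begin{definition}
Let $h$ be a denominator, and let $f$ be a germ of analytic function along $\U_h$ in a marked space. Put
\[
f^{[L]}(a,\xi)=h(a)^L\,f\bigl(a+h(a)^L\xi\bigr),\qquad a\in\U_h .
\]
Here $\xi$ ranges over the factor $\J{N}$ in the case of $\X_N$, and over the whole space in the case of $\J{p}$. The scalar $h(a)^L$ multiplies every jet coordinate of $\xi$. We call $f$ \emph{$h$-moderate} if, for some $L$, the function $f^{[L]}$ extends analytically to a neighborhood of $\U\times\{0\}$. These germs form $\M_h$, and those vanishing on $\U_h$ form $\I_h$. A map is $h$-moderate if its components are.
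\end{definition}

\begin{lemma}\label{calculus}
\begin{itemize}
\item[(i)] $\M_h$ is a ring, contained in $\M_{hh_1}$ for every denominator $h_1$. It is stable under $\tau$, under partial derivatives, and under composition with marked $h$-moderate maps. Moreover $\tau\I_h\subset\I_h$. An element whose restriction to $\U_h$ is an analytic divisor of a power of $h$ is a unit.
\item[(ii)] Let $f$ and a marked map $u$ be $h$-moderate, and let $\delta$ have components $\delta_\alpha\in\I_h$. Then $f(u+\delta)-f(u)$ lies in the ideal generated by the $\delta_\alpha$, and $f(u+\delta)-f(u)-df(u)\delta$ lies in the square of this ideal.
\item[(iii)] An $h_1$-moderate germ and an $h_2$-moderate germ that agree along $\U_{h_1h_2}$ define an $(h_1^2+h_2^2)$-moderate germ.
\end{itemize}
\end{lemma}

\begin{proof}
If $f^{[L_0]}$ extends, then so does $f^{[L]}$ for $L\ge L_0$. For $L\ge2L_0$ we have
\begin{equation}\label{scaling}
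f(a+h^L\xi)=f(a)+h^{L-2L_0}\,\Theta(a,\xi),\qquad \Theta\text{ analytic},\quad\Theta(a,0)=0 .
\end{equation}
Thus, for large $L$, a marked moderate map sends $a+h^L\xi$ to a point that differs from $a$ by a multiple of any prescribed power of $h$, and at which $h$ has changed only by a unit factor. This proves the assertions on compositions and units. In particular, extension by $\pi$ preserves moderation. Derivatives are obtained by differentiating $f^{[L]}$ in $\xi$ in the ambient space, and $\tau$ is tangent to $\U$. This proves (i).

For (ii), use Taylor's formula with integral remainder. After the scaling \eqref{scaling}, the integrand times a power of $h$ is analytic, uniformly in the variable of integration.

For (iii), take the same $L$ for both germs, and let $f_d$ be the part of $f(a+\xi)$ of degree $d$ in $\xi$. On a complex neighborhood of any point of $\U$, Cauchy's estimates show that $h_i^{L(d+1)}f_d$ is holomorphic and bounded by $C^{d+1}|\xi|^d$, for $i=1,2$. Now $(h_1^2+h_2^2)^{L(d+1)}$ is a sum of $2^{L(d+1)}$ monomials, each divisible by $h_1^{L(d+1)}$ or by $h_2^{L(d+1)}$. Its product with $f_d$ is therefore holomorphic and satisfies a bound of the same kind. Summing over $d$ gives the required extension.
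\end{proof}

Let $(g,y)$ be a meromorphic chart. Two morphisms are defined near $\U_g$ by its local inverses. The first, $E(x,\eta)$, is the point of $\X_0$ near $x$ with flat output $y(x)+\eta$. The second, $r(v)$, is the point of $\X_0$ near $v\in\J{k}$ with flat output $y(v)$, where $y$ is extended by $\pi$. Thus $r$ is a retraction, and
\begin{equation}\label{Eprops}
y(E(x,\eta))=y(x)+\eta,\qquad E\bigl(x,y(x')-y(x)\bigr)=x',\qquad \partial_\eta E(x,0)=A(x).
\end{equation}

\begin{lemma}\label{chartmoderate}
The morphisms $E$ and $r$ are $g$-moderate.
\end{lemma}

\begin{proof}
Let $j$ be the order of $A$. Near each point of $\U_g$, the state is a function of $Y=(y,\dots,y^{(j)})$. Choose $\rho$ so that $Y$ factors through $\rho$-jets. For $\zeta\in\R^{m(j+1)}$, let $\Sigma(a)\zeta$ be the $\rho$-jet of $A(a)\eta$, where $\eta$ has $j$-jet $\zeta$ and no higher derivatives. The matrix $\Sigma$ has poles only along $g=0$, and $dY\,\Sigma=I$. Hence
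\[
\zeta\longmapsto Y\bigl(\pi(a+\Sigma(a)\zeta)\bigr)-Y(a)=\zeta+O(\zeta^2)
\]
is $g$-moderate. Conjugated by multiplication by a high power of $g$, this map is analytic near $\U\times\{0\}$ and tangent to the identity. Its inverse $\zeta(a,\cdot)$ is therefore $g$-moderate. Now $E(a,\eta)$ is the state component of $\pi(a+\Sigma(a)\zeta)$, with $\zeta$ evaluated at the $j$-jet of $\eta$. Finally, $r(a+\xi)=E(a,\,y(a+\xi)-y(a))$.
\end{proof}

The next lemma takes the place of a partition of unity.

\begin{lemma}\label{approx}
Let $g,h$ be denominators, let $K\ge1$, and let $G\in\M_h$ restrict to $g$ on $\U_h$. Given finitely many $f\in\M_h$, take $L$ large and put $h'=h^{2L}+g^{2K}$. Then there are $\tilde f\in\M_{h'}$ with
\[
\tilde f-f\in G^{2K}\M_{hh'},\qquad\text{and}\qquad \tilde f-f\in G^{2K}\I_{hh'}\ \text{ if } f\in\I_h .
\]
\end{lemma}

\begin{proof}
We may work in the ambient jet space. Write its points as $a+\xi$, with $a$ given by $\pi$. Take $L$ so large that the $f^{[L]}$ extend and that $G(a+h^L\xi)=g(a)+\Theta(a,\xi)$, with $\Theta$ as in \eqref{scaling}. Consider the scalar equation for $\gamma$
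\[
\gamma=g(a)+\Theta(a,\mu\xi),\qquad \mu=\frac{h^L}{h^{2L}+\gamma^{2K}} .
\]
Substitute $\gamma=g+h'\sigma$ and $\xi=h'^2\xi'$. Then $h^{2L}+\gamma^{2K}=h'\varepsilon(a,\sigma)$, with $\varepsilon$ analytic and $\varepsilon(a,0)=1$. After division by $h'$, the equation reads $\sigma=\Theta_1(a,\xi',\sigma)$, with $\Theta_1$ analytic and zero for $\xi'=0$. By the implicit function theorem, $\gamma$ and $\mu$ are $h'$-moderate. So is
\[
\tilde f=\mu\,f^{[L]}(a,\mu\xi).
\]
Put $\lambda=h^L\mu$, so that $1-\lambda\in\gamma^{2K}\M_{h'}$. Along $\U_h$ we have $\tilde f=\lambda f(a+\lambda\xi)$ and $\gamma=G(a+\lambda\xi)$. Lemma~\ref{calculus}(ii) gives the two assertions with $\gamma$ in place of $G$. It also gives $G-\gamma\in\gamma^{2K}\I_{hh'}$, so $G$ is $\gamma$ times a unit.
\end{proof}

\subsection{Merging Charts}

An \emph{$h$-chart} of $\X_N$ is a pair of mutually inverse, marked, $h$-moderate morphisms
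\[
\psi:\X_N\to\J{m+N},\qquad \phi:\J{m+N}\to\X_N,
\]
regarded as germs along $\U_h$. Every meromorphic chart $(g,y)$ yields a $g$-chart of $\X_k$:
\begin{equation}\label{start}
\psi(x,w)=\bigl(x+w,\ y(x)-y(x+w)\bigr),\qquad
\phi(v,\eta)=\bigl(E(r(v),\eta),\ v-E(r(v),\eta)\bigr).
\end{equation}
Appending further inputs to $\psi$ gives a $g$-chart of $\X_N$ for each $N\ge k$.

\begin{proposition}\label{merge}
Let $N$ be as in Proposition~\ref{frame}, and put $p=m+N$. Let $(\psi,\phi)$ be an $h$-chart of $\X_N$, and let $(g,y)$ be a meromorphic chart of $\U$. Then $\X_{N+2p}$ has an $h''$-chart for a denominator $h''$ with $\U_{h''}=\U_g\cup\U_h$.
\end{proposition}

\begin{proof}
Append $w$ to $y$, and extend $A$, $B$, $E$ and $r$ to $\X_N$ accordingly; the added components are linear in $w$. For a large integer $K$, consider on $\X_N$ the $p\times p$ operators
\[
\Gamma_0=B_0\,d\phi,\qquad \Delta_0=d\psi\,A_0,\qquad C=B_0A\circ g^K ,
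\]
where $d\phi$ is evaluated at $\psi(s)$. The first two are mutually inverse and have $h$-moderate coefficients. The third is analytic on $\U$, and $C^{-1}=g^{-K}BA_0$ on $\U_g$. Since $A_0B_0$ and $d\phi\,d\psi$ are the identity on variations,
\begin{equation}\label{linear}
\Delta_0C=d\psi\,A\circ g^K,\qquad d\phi\,\Delta_0C=A\circ g^K .
\end{equation}

\emph{Step 1: approximations.}
Apply Lemma~\ref{approx} on $\X_N$, with $G=g$, to $\psi$ and to the coefficients of $\Gamma_0$ and $\Delta_0$. Apply it on $\J{p}$, with $G=g\circ\phi$ and the same $L$, to $\phi$. In the case of $\psi$ and $\phi$, we first subtract the marked linear morphism that keeps the first $k$ components and sets the others to zero, and we restore it afterwards. We obtain $h'$-moderate operators $\Gamma,\Delta$ and marked $h'$-moderate morphisms $\tilde\psi,\tilde\phi$. The last one takes values in the ambient space $\J{k+N}$.

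Call a germ \emph{admissible} if it is both $gh'$-moderate and $hh'$-moderate. By Lemma~\ref{calculus}(iii), it is then $h''$-moderate for $h''=h'^2(g^2+h^2)$, and $\U_{h''}=\U_g\cup\U_h$. All the formulas below are $gh'$-moderate by Lemmas~\ref{calculus} and~\ref{chartmoderate}. We must prove that they also define elements of $\M=\M_{hh'}$. Put $\I=\I_{hh'}$.

\emph{Step 2: rules of calculation.}
Given a marked morphism $s$ into $\X_N$ with components in $\M$, write $O(j)$ for a vector with entries in $g(s)^j\I$. The letter $c$ stands for integers that depend only on $g,y,A_0,B_0,\psi,\phi$, and not on $K$. It is increased finitely many times, and $K$ is taken large compared with its final value.
\begin{itemize}
\item[(a)] The field $\tau$ maps $O(j)$ to $O(j-1)$. Hence $A$, $B$, $A_0$, $B_0$, $d\psi$ and $d\phi$ map $O(j)$ to $O(j-c)$, and $C^{-1}$ maps $O(j)$ to $O(j-K-c)$.
\item[(b)] If $\delta=O(j)$ with $j\ge c$, then
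\[
f(u+\delta)-f(u)=O(j-c),\qquad f(u+\delta)-f(u)-df(u)\delta=O(2j-c).
\]
For $f=\psi$ or $\phi$, this is Lemma~\ref{calculus}(ii). It also holds at $u=s$ when $f$ is $y$, $r$ or a coefficient of $A$, and at $u=0$ for $f=E(s,\cdot)$. In these cases, apart from the components linear in $w$, the function $f$ is $g$-moderate. Its value at $u+\delta$ is $g^{-L_0}$ times an analytic function of $s$ and of the jets of $\delta$ divided by $g^{L_0}$, for a fixed $L_0$. These quotients lie in $\I$, and we expand in them.
\item[(c)] If $s'=s+O(j)$ with $j\ge c$, then $g(s')\in g(s)(1+\I)$. So $g(s')/g(s)$ is a unit, and $s$ and $s'$ define the same symbols $O(\cdot)$.
\end{itemize}

Put $\hat\phi=r\circ\tilde\phi$. Since $\tilde\phi=\phi+O(2K)$ and $r\circ\phi=\phi$, rule (b) gives
\begin{equation}\label{phihat}
\hat\phi=\phi+O(2K-c).
\end{equation}
Thus $\hat\phi$ is an admissible marked morphism, with values in $\X_N$ itself.

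The coefficients of $I-\Gamma\Delta$ lie in $g^{2K-c}\M$, so those of $\Xi=C^{-1}(I-\Gamma\Delta)$ are admissible. The admissible operators
\[
T=\begin{pmatrix}\Gamma&C\end{pmatrix},\qquad T'=\begin{pmatrix}\Delta\\ \Xi\end{pmatrix}
\]
satisfy $TT'=I$.

\emph{Step 3: the new chart.}
Define $\Phi:\J{3p}\to\X_N\times\J{2p}$, $(z,\omega,e)\mapsto(s,\sigma)$, by
\begin{equation}\label{Phi}
\begin{gathered}
s_0=\hat\phi(z),\qquad s=E\bigl(s_0,\,g(s_0)^K\omega\bigr),\qquad \zeta=z-\tilde\psi(s),\\
\omega^\sharp=-C^{-1}\Gamma\zeta,\qquad \sigma=(\zeta,\omega^\sharp)+T'e .
\end{gathered}
\end{equation}
Define $\Psi:(s,\sigma)\mapsto(z,\omega,e)$ by
\begin{equation}\label{Psi}
\begin{gathered}
e=T\sigma,\qquad (\zeta,\omega^\sharp)=\sigma-T'e,\qquad z=\tilde\psi(s)+\zeta,\\
s_0=\hat\phi(z),\qquad \omega=g(s_0)^{-K}\bigl(y(s)-y(s_0)\bigr).
\end{gathered}
\end{equation}
In both, the coefficients of the operators are evaluated at $s$, and
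\begin{equation}\label{kernel}
\Gamma\zeta+C\omega^\sharp=0 .
\end{equation}
Both morphisms are marked. By \eqref{Eprops} and $TT'=I$, they are mutually inverse along $\U_g$.

\emph{Step 4: $\Phi$ is admissible.}
By (b),
\[
s=s_0+A(s_0)\bigl(g(s_0)^K\omega\bigr)+O(2K-c).
\]
So $s$ has components in $\M$, and $s-s_0=O(K-c)$. By (c) and \eqref{phihat}, the functions $g(s)$, $g(s_0)$ and $g(\phi(z))$ differ by units. Only $\omega^\sharp$ remains to be examined.

Write $g=g(s)$ and $\omega_1=(g(s_0)/g)^K\omega\in\I$. Replacing $A(s_0)$ by $A(s)$ above and using \eqref{phihat}, we get
\[
\phi(z)=s-A(s)(g^K\omega_1)+O(2K-c).
\]
Since $z=\psi(\phi(z))$ and $\tilde\psi(s)=\psi(s)+O(2K)$, rule (b) and \eqref{linear} give
\[
\zeta=-\Delta_0C\omega_1+O(2K-c).
\]
Also $\Gamma\zeta=\Gamma_0\zeta+O(2K)$. Hence $\Gamma\zeta=-C\omega_1+O(2K-c)$, and by (a),
\[
\omega^\sharp=\omega_1+O(K-c)\in\I .
\]

\emph{Step 5: $\Psi$ is admissible.}
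In \eqref{Psi}, all quantities except $\omega$ are admissible by Step 2. Write again $g=g(s)$. Equation \eqref{kernel} gives $\Gamma_0\zeta=-C\omega^\sharp+O(2K)$. Therefore
\[
z-\psi(s)=-\Delta_0C\omega^\sharp+O(2K-c)=O(K-c).
\]
By (b) and \eqref{linear},
\[
\phi(z)=s-A(s)(g^K\omega^\sharp)+O(2K-c).
\]
By (c) and \eqref{phihat}, the same expansion holds for $s_0$, and $g(s_0)/g$ is a unit. Applying (b) to $y$ and using $BA=I$, we obtain $y(s)-y(s_0)=g^K\omega^\sharp+O(2K-c)$. Thus
\[
\omega=(g/g(s_0))^K\omega^\sharp+O(K-c)\in\I .
\]

So $\Psi$ and $\Phi$ are $h''$-moderate. They are mutually inverse along the dense subset $\U_g$ of $\U_{h''}$, hence along $\U_{h''}$ by analyticity.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Let $\U$ be an open set of finite order in the jet space $\X_0$ of a real analytic system, and assume that $\U$ has a meromorphic atlas. The following are equivalent.
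\begin{itemize}
\item[(a)] The input bundle $V$ is stably trivial over $\U$.
\item[(b)] Some $\X_N$ has a smooth regular flat output, of finite order, on a neighborhood of $\U\times\{0\}$.
\item[(c)] There is an analytic global chart $\psi$ over $\U$, with analytic inverse.
\end{itemize}
In (c), one can require $\psi(x,0)=(x,0)$ for all $x\in\U$. If $V$ is trivial and the atlas has $\nu$ charts, one can take $m+N=3^{\nu-1}(k+m)$.
\end{theorem}

\begin{proof}
Clearly (c) implies (b), and (b) implies (a) by Proposition~\ref{necessary}.

Assume (a). Start from the $g_1$-chart \eqref{start}, with $N$ large enough for Proposition~\ref{frame}. Apply Proposition~\ref{merge} successively to the other $\nu-1$ charts. The last denominator has no zero in $\U$. We thus obtain mutually inverse marked analytic morphisms $\psi$ and $\phi$, as germs along $\U$.

Let $W$ and $W'$ be neighborhoods of $\U$ on which $\phi\circ\psi$ and $\psi\circ\phi$ are the identity. Then $\psi$ maps $W\cap\psi^{-1}(W')$ isomorphically onto $W'\cap\phi^{-1}(W)$. This is (c).

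If $V$ is trivial, then $Q\oplus\R^m$ is trivial and we can start with $N=k$. Each step triples $m+N$.
\end{proof}

Since a meromorphic atlas restricts to every open subset, the theorem also counts charts when the obstruction does not vanish.

\begin{corollary}\label{count}
Assume that $\U$ has a meromorphic atlas. The least number of open sets covering $\U$, each with an analytic global chart, equals the least number of open sets covering $\U$ on which $V$ is stably trivial. It is at most $n+m+1$.
\end{corollary}

The bound holds because a vector bundle on the $(n+m)$-dimensional manifold $\E$ is trivial on each member of some cover by $n+m+1$ open sets.

\begin{corollary}\label{planning}
Under the hypotheses of Theorem~\ref{main} and condition (a), let $\phi=\psi^{-1}$ with $\psi(x,0)=(x,0)$. Every smooth trajectory in $\U$ on a compact time interval is a $C^\infty$ limit of trajectories given by the state component of $\phi(z)$, with $z$ a polynomial curve. These can be required to match any finite number of its derivatives at both ends.
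\end{corollary}

\begin{proof}
If $x$ is the trajectory, the curve $(x,0)$ lies in the domain of $\phi$, an open set of finite order. Approximate it in $C^\infty$ by polynomial curves, with Hermite interpolation of sufficiently high order at the ends.
\end{proof}

Thus one analytic formula, chosen once for the system, serves all routes in $\U$, with no change of chart.

\section{Applications: The Non Holonomic Car and Two Obstructions}\label{applications}

\subsection{A Single Flat Output for the Car}

Let $q\in\R^2$ be the position of the rear axle and $\theta$ the heading. Put $\m�athbf t=(\cos\theta,\sin\theta)$ and $\mathbf n=(-\sin\theta,\cos\theta)$. The implicit model of \cite{KLO18} is $\dot q\cdot\mathbf n=0$, that is, $\dot q=v\mathbf t$. We take
\[
\U=\{(v,\dot\theta)\neq(0,0)\}.
\]
This includes the points with $v=0\ne\dot\theta$. They are discarded in \cite{KLO18} because front wheel steering cannot produce them, but a differential drive robot passes through them at cusps and when it turns on the spot.

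The flat outputs $q$, $(\cos\theta,\,q\cdot\mathbf n)$ and $(\sin\theta,\,q\cdot\mathbf n)$ form a meromorphic atlas, with denominators $v$, $\dot\theta\sin\theta$ and $\dot\theta\cos\theta$. Theorem~\ref{main} therefore applies. In this example a chart can be written down directly with two auxiliary inputs, by using Lie's geometry of oriented circles \cite{Cecil}.

On $\R\times\R^2\times\R\times\R$, consider the form $\langle c,c\rangle=|c_1|^2-c_2^2-2c_0c_3$, of signature $(3,2)$. Its null cone $\mathcal C$, without the origin, is analytically isomorphic to $(\R^3\setminus\{0\})\times\mathbb S^1$, and hence to an open subset of $\R^4$. Put
\[
\mathbf a=\bigl(1,\,q,\,0,\,\tfrac12|q|^2\bigr),\qquad
\mathbf b=(0,\,\mathbf n,\,1,\,q\cdot\mathbf n),\qquad
\mathbf c=(0,\,\mathbf t,\,0,\,q\cdot\mathbf t).
\]
The vectors $\mathbf a$ and $\mathbf b$ span a null plane $\Pi$, and $\mathbf c$ is a unit vector orthogonal to it.

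\begin{proposition}
The $\mathcal C$-valued function
\[
Z=(v+w_1)\,\mathbf a+(w_2-\dot\theta)\,\mathbf b
\]
is an analytic global chart on the neighborhood of $\U\times\{0\}$ defined by $\kappa:=v^2+\dot\theta^2+w_1v-w_2\dot\theta>0$.
\end{proposition}

\begin{proof}
Write $Z=\alpha\mathbf a+\beta\mathbf b$. Since $\dot{\mathbf a}=v\mathbf c$ and $\dot{\mathbf b}=-\dot\theta\mathbf c$, we have $\dot Z=\dot\alpha\mathbf a+\dot\beta\mathbf b+\kappa\mathbf c$. So $\langle\dot Z,\dot Z\rangle=\kappa^2>0$, and the plane $\{Z,\dot Z\}^\perp/\R Z$ has signature $(1,1)$. Its two null lines depend analytically on $(Z,\dot Z)$, and $\Pi/\R Z$ is one of them.

A null plane on which $c_0$ and $c_2$ are independent has a unique basis of the form $\mathbf a,\mathbf b$. Hence $q,\theta,\alpha,\beta$, and then $w$, are locally analytic functions of the jets of $Z$. Conversely, apply these functions to any nearby curve $Z$ in $\mathcal C$. Then
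\[
0=\langle\dot Z,\mathbf b\rangle=\alpha\,\dot q\cdot\mathbf n,\qquad 0=\langle\dot Z,\mathbf a\rangle=-\beta\,\dot q\cdot\mathbf n ,
\]
so the constraint holds. Thus $Z$ is a regular flat output.

It remains to prove injectivity. The numbers $\alpha,\beta$ are components of $Z$, and $\kappa=\langle\dot Z,\dot Z\rangle^{1/2}$. Where $\alpha\neq0$, the curve $Z$ also gives $Y=q+(\beta/\alpha)\mathbf n$, and
\[
\dot Y=\frac{\kappa}{\alpha}\,\mathbf t+\tau\Bigl(\frac\beta\alpha\Bigr)\,\mathbf n
\]
determines $\theta$, and then $q$, uniquely. Since $Z$ is an open map, two distinct points with the same image would produce two such points with $\alpha\ne0$. So $Z$ is injective.
\end{proof}

Straight segments in either gear, cusps and turns on the spot all lie in this one chart.

\subsection{A Topological Obstruction}

Condition (a) of Theorem~\ref{main} can fail even when the state space is Euclidean. Consider two points $q_1,q_2\in\R^3$ with parallel velocities, not both zero:
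\[
\dot q_1=u\cos\theta,\qquad \dot q_2=u\sin\theta,\qquad u\in\R^3\setminus\{0\},\qquad (\theta,u)\sim(\theta+\pi,-u).
\]
Let $\U=\{\dot\theta>0\}$. With $\lambda=\tan\theta$ and $\eta=q_2-\lambda q_1$, we have $\dot\eta=-\dot\lambda q_1$. So $(\lambda,\eta)$ is a meromorphic chart with denominator $\cos^2\theta$. Exchanging $q_1$ and $q_2$ gives a second chart, with denominator $\sin^2\theta$, and the two cover $\U$.

The identification $(\theta,u)\sim(\theta+\pi,-u)$ reverses orientation, and every loop in a fiber of $\E$ lifts to $\U$. Hence $V$ is not orientable over $\U$. By Proposition~\ref{necessary}, no smooth flat output of bounded order with values in a Euclidean space is regular over $\U$, whatever the number of auxiliary inputs. The number of charts in Corollary~\ref{count} is exactly two.

\subsection{A Monodromy Obstruction}

We finally show that the charts in Theorem~\ref{main} cannot be merely local. Let $X$ be the quotient of $\R^4$ by the group generated by
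\[
\vartheta(x_0,x_1,x_2,x_3)=(x_0+1,\,x_2,\,x_3,\,x_1),
\]
and consider on $X$ the system
\begin{equation}\label{cubic}
\dot x_0=\dot x_1\dot x_2\dot x_3 .
\end{equation}
The cyclic permutation lies on a one-parameter subgroup of $SO(3)$. Hence $X\cong\mathbb S^1\times\R^3$, the bundle $V$ is trivial, and \eqref{cubic} has a global explicit form with three inputs. Let $\U$ be the set where at least one of the products $\dot x_2\dot x_3$, $\dot x_1\dot x_3$, $\dot x_1\dot x_2$ has a nonzero time derivative.

\begin{proposition}
System \eqref{cubic} has a regular analytic flat output near every point of $\U$. No $\X_N$ has a regular analytic flat output on a neighborhood of $\U\times\{0\}$.
\end{proposition}

\begin{proof}
Put $b=\dot x_2\dot x_3$. The derivative of $x_0-bx_1$ is $-\dot b\,x_1$, so $(x_0-bx_1,\,x_2,\,x_3)$ is a local flat output where $\dot b\neq0$. The first assertion follows by symmetry.

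For the second, we combine analytic continuation with the argument of the ruled manifold criterion \cite{Rouchon}. The complement of the lift $\widetilde\U$ of $\U$ is defined by an algebraic subset of dimension $3$ of the space $\R^6$ of the $(\dot x_i,\ddot x_i)_{1\le i\le3}$. So $\widetilde\U$ is connected.

Suppose that $y$ is a regular analytic flat output near $\U\times\{0\}$. Lift it to a connected $\vartheta$-invariant neighborhood of $\widetilde\U\times\{0\}$. Let $y_j^{(d)}$ be a derivative of the highest order on which some $x_i$ depends, and put $a_i=\partial x_i/\partial y_j^{(d)}$. Each $\dot x_i$ is affine in $y_j^{(d+1)}$, with slope $a_i$. The cubic term in \eqref{cubic} gives $a_1a_2a_3\equiv0$. By analyticity, one factor vanishes identically. Since $\vartheta$ fixes $y$ and permutes the factors cyclically, all three vanish. Then \eqref{cubic} gives $a_0\equiv0$, which contradicts the choice of $y_j^{(d)}$.
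\end{proof}

\section{Concluding Remarks}\label{conclusion}

For a finite meromorphic atlas, and with auxiliary inputs near zero, the need for several charts is governed entirely by the stable class of the input bundle. For explicit systems, all the apparent singularities of such an atlas disappear at once in a single analytic chart. Without meromorphy, local analytic flat outputs can be permuted by monodromy in a way that no addition of inputs repairs.

The theorem takes the atlas as given, and does not decide which points are intrinsic singularities. Our bound on the number of auxiliary inputs is exponential in the number of charts, and the car suggests that it is far from optimal. We also do not know whether charts that are rational, with rational inverses, can be merged into a rational chart: the implicit equation in Lemma~\ref{approx} leads out of that class.

\end{document}
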